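# Testing symmetry of innovations uniformly over autoregressions of all orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary zero-mean autoregression is observed. Its order, its coefficients and the distribution of its i.i.d. innovations are unknown. The hypothesis is that the innovations are symmetric. We require the level of a test to hold uniformly over all stable coefficients and all orders, including orders exceeding the sample size $n$, under a bound on the standardized absolute moment of order $a$ of the innovations. Power is evaluated at autoregressions of a fixed order whose innovations have $a$ moments and contain an asymmetric component of weight $\rho_n$.

For $a>4$ we calibrate a smoothed omega-square statistic of the centered residuals so that it has the prescribed asymptotic size, even over all linear processes with square summable coefficients. Its limiting power for $\rho_n=\rho n^{-1/2}$ equals that of the same statistic computed from the true innovations.

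For $2<a\le4$ asymmetry is detectable when $\rho_n\gg n^{2/a-1}$. If the moment bound exceeds its Gaussian value, this rate cannot in general be improved by more than a factor $\ln n$. Thus four moments are the threshold for uniformly valid root-$n$ testing. The obstruction is that one large symmetric innovation, passed through a long autoregression, can imitate asymmetric gross errors.

## 1. Introduction and statement of the problem

Let $\{u_t\}$ be the stationary solution of the $AR(p)$ equation
$$u_t=\beta_1u_{t-1}+\dots+\beta_pu_{t-p}+\varepsilon_t,\qquad t\in\mathbb Z.\tag{1.1}$$
The innovations $\varepsilon_t$ are i.i.d. with an unknown distribution function (d.f.) $G$, zero mean and finite positive variance. The polynomial $\beta(z)=1-\beta_1z-\dots-\beta_pz^p$ has no zeros in $|z|\le1$.

Boldin and Shabakaeva [1] tested the symmetry of $G$ when $p$ is known. Under smoothness conditions they showed that Orlov's omega-square statistic [2], computed from the residuals, behaves as if it were computed from the innovations. But the order is rarely known, and the hypothesis does not refer to it. We therefore look for a test whose level holds for all orders at once. For $a\ge2$ and $1\le M<\infty$ our hypothesis is
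$$\mathbb S(a,M):\quad (1.1)\text{ holds with some }p,\ \boldsymbol\beta;\quad \varepsilon_1\overset d=-\varepsilon_1;\quad \mathbf E|\varepsilon_1|^a\le M(\mathbf E\varepsilon_1^2)^{a/2}.\tag{1.2}$$
The *size* of a test is the supremum of its rejection probability over the hypothesis, for a given sample size. Our positive results hold for the larger hypothesis $\mathbb L(a,M)$, in which (1.1) is replaced by
$$u_t=\sum_{j\in\mathbb Z}\psi_j\varepsilon_{t-j},\qquad 0<\sum_j\psi_j^2<\infty.\tag{1.3}$$
It includes noncausal, noninvertible and long-memory processes. The lower bound is proved for the smaller hypothesis (1.2).

The alternatives are mixtures, as in [1]. We say that $\mathbb A_n$ holds if (1.1) holds with fixed unknown $p$ and $\boldsymbol\beta$, and
$$G=G_n:=(1-\rho_n)P+\rho_nQ,\qquad 0\le\rho_n\le1,\tag{1.4}$$
where the d.f. $P$ is symmetric about zero and the d.f. $Q$ is not.

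Tests of marginal symmetry or normality that need no known order are available [3–5]. They are justified for a fixed, weakly dependent process. There are two reasons to doubt that uniform validity is possible. First, such tests estimate a long-run variance. This problem is ill-posed [6], and the usual autocorrelation robust tests for a mean can have size one [7]. Second, Bickel and Bühlmann [8] showed that the closure of the linear processes contains Poisson sums of copies of general stationary processes. As far as we know, no test of symmetry with uniform level over (1.2) and root-$n$ power has been given.

The answer depends on $a$, and there are two situations.

In the first, $a>4$. We construct one test, not depending on $a$ or $M$, whose size over $\mathbb L(a,M)$ tends to the nominal level. Under $\mathbb A_n$ with $\rho_n=\rho n^{-1/2}$ it is as powerful as if the innovations were observed. The statistic is a smoothed and centered version of that in [1], and the comparison is with this version. The proof rests on a consequence of symmetry: the autocovariances of the relevant odd function of a linear process are sparse, although the large ones may occur at any lags. These results are in Section 2.

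In the second, $a\le4$. For $2<a\le4$ the detectable weight $\rho_n$ is of order $n^{2/a-1}$. The lower bound is proved for Gaussian mixtures and for $M$ above the Gaussian moment, and it differs from the upper bound by a factor $\ln n$. These results are in Section 3. Section 4 contains the proofs.

## 2. Testing symmetry with more than four moments

Put $q=\lceil\ln n\rceil$, and let the observations be $u_{1-q},\dots,u_n$. Write
$$U_t=(u_t,\dots,u_{t-q})^T,\qquad \bar U=n^{-1}\sum_{t=1}^nU_t,\qquad \hat R=(\hat R_{kl})_{k,l=0}^q=n^{-1}\sum_{t=1}^nU_tU_t^T .$$
The test will reject only on the event
$$\mathcal D_n=\Big\{\max_\lambda\Big|\sum_{t=1}^nu_te^{it\lambda}\Big|^2<n\hat R_{00}\ln^2n,\quad \lambda_{\min}(\hat R)>\hat R_{00}/\ln n\Big\}.$$
On this event put $\iota=(1,0,\dots,0)^T$ and
$$\hat\theta=\hat R^{-1}\iota\,/\,(\iota^T\hat R^{-1}\iota)^{1/2},\qquad \hat e_t=\hat\theta^T(U_t-\bar U).$$
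These are the least squares residuals of order $q$, divided by their root mean square and then centered.

Let $H=L^2(\nu)$, where $\nu(ds)=2\pi^{-1/2}e^{-s^2}ds$ on $(0,\infty)$. We denote Euclidean and Hilbert norms by $|\cdot|$. Define $f:\mathbb R\to H$ by $f(x)(s)=\sin(sx)/s$. This function is odd, and its derivatives of orders one to four are bounded in $H$. Our test statistic is
$$\hat\omega_n=|\hat S_n|,\qquad \hat S_n=n^{-1/2}\sum_{t=1}^nf(\hat e_t).\tag{2.1}$$
Statistics of this kind go back to [9]. If $\tilde G_n$ is the empirical d.f. of the $\hat e_t$ convolved with the standard normal law, Plancherel's identity gives
$$\hat\omega_n^2=\frac{\sqrt\pi}2\,n\int[\tilde G_n(x)+\tilde G_n(-x)-1]^2dx.$$

To define the critical value, put
$$\hat g_t=f(\hat e_t)-n^{-1/2}\hat S_n-\hat e_t\,n^{-1}\sum_{i=1}^nf'(\hat e_i),\qquad \hat\Sigma_h=n^{-1}\sum_{1\le t,\,t+h\le n}\hat g_t\otimes\hat g_{t+h}.$$
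For a trace class operator $A$ let $|A|_*^2=\|A\|_{HS}^2+(\operatorname{tr}A)^2$. We examine all lags and keep the large covariances:
$$\hat\Sigma=\sum_{|h|<n}\hat\Sigma_h\,I(|\hat\Sigma_h|_*>\tau_n),\qquad \tau_n=\exp(-\sqrt{\ln n}).\tag{2.2}$$
Thresholding of autocovariances was used for spectral estimation in [10].

The operator $\hat\Sigma$ is self-adjoint and has finite rank. Let $\hat\lambda_k$ be its eigenvalues and let $Z_k$ be independent standard normal variables. Denote by $\hat c_n$ the $(1-\alpha)$-quantile of $(\sum_k\hat\lambda_kZ_k^2)_+^{1/2}$ given the data, $0<\alpha<1$. For a nonrandom margin $b_n>0$ the critical region is
$$\mathcal D_n\cap\{\hat\omega_n>\hat c_n+b_n\}.\tag{2.3}$$

For the alternatives we need one condition.

**Condition (i).** The d.f.s $P$ and $Q$ have zero means, positive variances and finite absolute moments of order $a$.

If the innovations were observed, the analogue of (2.1) would be
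$$\omega_n=|S_n^*|,\qquad S_n^*=n^{-1/2}\sum_{t=1}^nf(e_t^*),\qquad e_t^*=\frac{\varepsilon_t-\bar\varepsilon}{s_n},\qquad s_n^2=n^{-1}\sum_{t=1}^n\varepsilon_t^2 .$$
Let $\varepsilon^0$ have d.f. $P$ and variance $\sigma^2$. Put
$$g_P(x)=f(x)-x\,\mathbf Ef'(\varepsilon^0/\sigma),\qquad m=\int f(x/\sigma)\,dQ(x).$$
Then $m\ne0$, since the characteristic function of $Q$ is not real. Let $\mathcal N_P$ be a centered Gaussian element of $H$ with the covariance $\Sigma_P$ of $g_P(\varepsilon^0/\sigma)$, and let $c_{1-\alpha}$ be the $(1-\alpha)$-quantile of $|\mathcal N_P|$.

**Theorem 2.1.** *Let $a>4$ and $b_n=1/\ln n$.*

*$1^0$. For every $1\le M<\infty$,*
$$\lim_{n\to\infty}\ \sup_{\mathbb L(a,M)}\mathbf P(\text{test (2.3) rejects})=\alpha .$$

*$2^0$. Let $\mathbb A_n$ hold with $\rho_n=\min\{1,\rho n^{-1/2}\}$, $\rho\ge0$, and let Condition (i) be satisfied. Then $\hat\omega_n-\omega_n\to0$ and $\hat c_n\to c_{1-\alpha}$ in probability, and*
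$$\lim_{n\to\infty}\mathbf P(\text{test (2.3) rejects})=\lim_{n\to\infty}\mathbf P(\omega_n>c_{1-\alpha})=\mathbf P(|\mathcal N_P+\rho m|>c_{1-\alpha}).$$

**Remark 2.1.** The omega-square test of [1], used with least squares and any fixed working order, has size tending to one over Gaussian autoregressions of all orders. Indeed, let $Z,Z_t$ be independent standard normal variables. The sample $u_t=Z_t+hn^{-1/2}Z$ has a positive definite Toeplitz covariance matrix, so it is a sample from a stable Gaussian autoregression. Given $Z$, it is contiguous to white noise. By Le Cam's third lemma the symmetry process of [1] acquires the drift $-2hZ(2\pi)^{-1/2}e^{-x^2/2}$. The limiting rejection probability therefore tends to one as $h\to\infty$.

**Remark 2.2.** Under Condition (i) with $a>4$, the power of the test of Theorem 2.1 tends to one whenever $n^{1/2}\rho_n\to\infty$; see Section 4.7. This includes fixed alternatives. The tuning sequences are chosen for the asymptotic argument, and we make no claim about moderate $n$.

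## 3. Testing symmetry with at most four moments

The same test remains valid if its margin is enlarged.

**Theorem 3.1.** *Let $2<a\le4$ and $b_n/n^{2/a-1/2}\to\infty$.*

*$1^0$. For every $1\le M<\infty$, the upper limit of the size of test (2.3) over $\mathbb L(a,M)$ is at most $\alpha$.*

*$2^0$. If $\mathbb A_n$ and Condition (i) hold and $n^{1/2}\rho_n/b_n\to\infty$, then the power tends to one.*

A suitable $b_n$ exists whenever $\rho_n/n^{2/a-1}\to\infty$. No other test does much better against the following alternatives.

**Condition (ii).** $P$ is standard normal and $Q=P*\Pi$, where $\Pi$ is an asymmetric distribution with zero mean and bounded support.

**Theorem 3.2.** *Let $2\le a\le4$ and $M>\mathbf E|Z|^a$, where $Z$ is standard normal. Fix $p$ and a stable $\boldsymbol\beta$, and let Condition (ii) hold. If $a>2$, suppose that*
$$\rho_n=o(n^{2/a-1}/\ln n).\tag{3.1}$$
*If $a=2$, let $\rho_n\in[0,1]$ be arbitrary. Then every sequence of tests $\phi_n$ satisfies*
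$$\mathbf E_{\mathbb A_n}\phi_n\le4e\sup_{\mathbb S(a,M)}\mathbf E\phi_n+o(1).\tag{3.2}$$

**Remark 3.1.** Let $a>2$, $M>\mathbf E|Z|^a$, $\alpha<1/(4e)$ and $\rho_n=n^{-\kappa}$, and let Condition (ii) hold. A test with asymptotic size at most $\alpha$ and power tending to one exists if
$$\kappa<\min\{1/2,\ 1-2/a\},$$
and does not exist if the reverse strict inequality holds. For $a>4$ the nonexistence is the usual parametric bound, because $\chi^2(G_n,P)=O(\rho_n^2)$.

**Remark 3.2.** For $\boldsymbol\beta=0$ the alternative in Theorem 3.2 is the gross error scheme of [1], with intensity $\rho_n$ and outlier distribution $\Pi$. So a long autoregression with symmetric innovations and no outliers imitates this scheme with probability bounded away from zero. At $a=4$ the intensity it reaches is, up to the logarithm, the intensity $n^{-1/2}$ studied in [1].

The idea that one large innovation displays the coefficients of a filter is due to Bickel and Bühlmann [8], and the case $a=2$ is essentially their phenomenon. For $a>2$ the other innovations cannot be made negligible, and their effect has to be hidden.

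**Remark 3.3.** We do not know whether the logarithm in (3.1) can be removed, or whether Theorem 2.1 holds for some test at $a=4$.

## 4. Proofs

### 4.1. Notation and basic inequalities

We may assume $a\le6$. Positive constants $C,c$ depend only on $a$ and $M$, and in Sections 4.7 and 4.8 on the alternative. The letter $\Lambda$ denotes a quantity of the form $C(\ln n)^C$. All of these may change from line to line. Put
$$K=n^{1/100},\qquad L=\Lambda K^2,\qquad \delta_n=\max\{n^{-1/2},n^{2/a-1}\},\qquad [y]=\Big(n^{-1}\sum_{t=1}^n|y_t|^2\Big)^{1/2}.$$
We write $\|\cdot\|_r$ for the $L^r$ norm. The norm $|\cdot|_*$ comes from an inner product, and $|y\otimes y'|_*\le\sqrt2|y||y'|$.

Let $F\in L^r$, $1<r<\infty$, be a Hilbert-valued function of countably many independent variables, and let $F_j$ not depend on the $j$-th variable. Then
$$\|F-\mathbf EF\|_r\le C_r\Big\|\Big(\sum_j|F-F_j|^2\Big)^{1/2}\Big\|_r.\tag{4.1}$$
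Indeed, enumerate the variables and let $\mathbf E_j$ be the conditional expectation given the first $j$. The martingale differences of $F$ are $(\mathbf E_j-\mathbf E_{j-1})(F-F_j)$. Burkholder's inequality [11] bounds the $L^r$ norm of a Hilbert-valued martingale by $C_r$ times that of its square function. It remains to apply Stein's inequality [12], $\|(\sum(\mathbf E_jY_j)^2)^{1/2}\|_r\le C_r\|(\sum Y_j^2)^{1/2}\|_r$.

Call a matrix $V=(v_{tj})$, $1\le t\le n$, $j\in\mathbb Z$, *admissible* if its rows and columns have norm at most one and its operator norm is at most $\Lambda$. Let $v_j$ be its columns and $w_j=|v_j|^2$. Then $w_j\le1$ and $\sum w_j\le n$. By Schur's test the matrix $(v_{tj}^2)$ has operator norm at most one.

Let $F(y)=\sum_th_t(y_t)$, and let $\kappa_t$ bound the first two derivatives of $h_t$ within distance $2K$ of $y_t$. For $|z|\le2K$, Taylor's formula gives
$$|F(y+zv_j)-F(y)|\le2K\Big|\sum_tv_{tj}h_t'(y_t)\Big|+2K^2\sum_tv_{tj}^2\kappa_t.$$
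Hence
$$\sum_j\sup_{|z|\le2K}|F(y+zv_j)-F(y)|^2\le L^2\sum_t\kappa_t^2.\tag{4.2}$$
The same holds if $h_t$ has two arguments, shifted along the columns of two admissible matrices.

**Lemma 4.1.** *Let $\xi_j$ be independent and centered, with $|\xi_j|\le K$. Let $x=V\xi$ and $x'=V'\xi$ with admissible $V,V'$. Let $h_1,h_2$ be real or $H$-valued functions whose values at zero and first two derivatives are bounded by $C$. Then for $J\subset\{1,\dots,n\}$ the sum $F=\sum_{t\in J}h_1(x_t)\otimes h_2(x'_t)$ satisfies $\|F-\mathbf EF\|_4\le LKn^{1/2}$.*

*Proof.* Obtain $F_j$ by setting $\xi_j=0$. Apply (4.1) and (4.2) with $\kappa_t=C(K+|x_t|+|x_t'|)$, and note that $\|\kappa_t\|_4\le CK$. ∎

### 4.2. Reduction to a nonrandom filter

Take any sequence of models in $\mathbb L(a,M)$, $a>2$, one for each $n$. By scale invariance assume $\mathbf E\varepsilon_t^2=\mathbf Eu_t^2=1$. Let $V_k=(\psi_{t-k-j})$ be the matrix that maps the innovations to $(u_{t-k})_{t=1}^n$.

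**Lemma 4.2.** *Every subsequence has a further subsequence along which one of the following holds.*

*(a) $\mathbf P(\mathcal D_n)\to0$.*

*(b) There is a nonrandom vector $\theta$, $|\theta|\le\Lambda$, such that $e_t=\theta^TU_t$ has variance one, the matrices $V_k$ and $V=\sum_k\theta_kV_k$ are admissible, and*
$$|\hat\theta-\theta|=O_P(\Lambda\delta_n),\qquad |\bar U|=O_P(\Lambda n^{-1/2}).\tag{4.3}$$

*Proof.* Let $\Gamma=V_kV_k^T$ be the covariance matrix of $u_1,\dots,u_n$, and let $\mu$ be the spectral measure. Divide the circle into $2n$ arcs $J$ of length $\pi/n$. For a unit vector $y$ put $Y(\lambda)=\sum y_te^{it\lambda}$. Since $\sup_J|Y|^2\le(n/\pi)\int_J|Y|^2+2\int_J|YY'|$,
$$y^T\Gamma y=\int|Y|^2d\mu\le Cn\max_J\mu(J).$$
Let $\lambda_0$ be the center of the heaviest arc. On this arc $|\sum_te^{it(\lambda-\lambda_0)}|\ge2n/\pi$, so
$$\mathbf E\Big|\sum_tu_te^{-it\lambda_0}\Big|^2\ge cn\|\Gamma\|.$$

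Suppose $\|\Gamma\|>\ln^3n$ along a subsequence. Then the real or the imaginary part of the last sum has the form $X=\sum c_j\varepsilon_j$ with $\sum c_j^2\ge cn\ln^3n$ and $c_j^2\le n$. By Lyapunov's theorem the standardized $X$ is asymptotically normal. As $\hat R_{00}=O_P(1)$, case (a) holds.

Now let $\|\Gamma\|\le\ln^3n$. Then the $V_k$ are admissible, and the bound for $\bar U$ follows. Put $R=\mathbf E\hat R$ and $A=V_k^TV_l$. Then
$$n(\hat R_{kl}-R_{kl})=\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_j+\sum_jA_{jj}(\varepsilon_j^2-1).$$
The first sum has variance at most $2\|A\|_{HS}^2\le2n\ln^3n$. Also $|A_{jj}|\le1$ and $\sum|A_{jj}|\le n$. By (4.1) with $r=\min\{a/2,2\}$, the second sum has $L^r$ norm at most $Cn^{1/r}$. Thus
$$\|\hat R-R\|=O_P(\Lambda\delta_n).\tag{4.4}$$
If $\lambda_{\min}(R)<1/(2\ln n)$ along a subsequence, (a) holds again. Otherwise put $\theta=R^{-1}\iota/(\iota^TR^{-1}\iota)^{1/2}$. Since $\|R^{-1}\|\le2\ln n$ and $\iota^TR^{-1}\iota\ge1$, (4.4) gives (b). ∎

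In Sections 4.3–4.6 we work in case (b). From now on $\psi_j$ denotes the coefficients of $e_t$, so that $v_{tj}=\psi_{t-j}$ and $\sum\psi_j^2=1$. Put
$$\xi_j=\varepsilon_jI(|\varepsilon_j|\le K),\qquad \eta_j=\varepsilon_j-\xi_j,\qquad x_t=\sum_j\psi_{t-j}\xi_j,$$
$$g(y)=f(y)-y\,\mathbf Ef'(x_0),\qquad \Phi(y_1,\dots,y_n)=\sum_tg(y_t),\qquad S=n^{-1/2}\Phi(x).$$
The function $g$ is odd, and $\mathbf Eg'(x_t)=0$. Further, $\mathbf E(e_t-x_t)^2=\mathbf E\eta_1^2\le MK^{2-a}$. Hence $[\hat e-x]=O_P(n^{-c})$.

### 4.3. The effect of estimation and of large innovations

**Lemma 4.3.** *If $a>4$, then $\hat S_n=S+O_P(n^{-c})$. If $a=4$, then $\hat S_n=S+O_P(1)$. If $2<a<4$, then $\hat S_n=O_P(n^{2/a-1/2})$.*

*Proof.* Since $\sum\hat e_t=0$, we have $\hat S_n=n^{-1/2}\Phi(\hat e)$. Also $\hat e_t-e_t=(\hat\theta-\theta)^TU_t-\hat\theta^T\bar U$.

The averages $n^{-1}\sum g'(e_t)$ and $n^{-1}\sum g'(e_t)u_{t-k}$ have $L^1$ norm $O(n^{-c})$, uniformly in $k\le q$. Indeed, replacing $\varepsilon$ by $\xi$ changes them by $O(n^{-c})$. They then have mean zero, the second by symmetry, and Lemma 4.1 applies. Taylor's formula and (4.3) now give
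$$\hat S_n=n^{-1/2}\Phi(e)+O_P(n^{1/2-c}\delta_n).\tag{4.5}$$

Next we show that for $1<r\le\min\{2,a/2\}$ the difference $F=\Phi(e)-\Phi(x)$ satisfies
$$\|F\|_r\le\Lambda\big(n\,\mathbf E\eta_1^2\,(1+\mathbf E\xi_1^4)\big)^{1/2}+C\big(n\,\mathbf E|\eta_1|^{2r}\big)^{1/r}.\tag{4.6}$$
The proof works for any truncation level, with $g$ kept fixed.

By symmetry $\mathbf EF=0$. Obtain $e^j,x^j,F_j$ by setting $\varepsilon_j=0$, and put
$$\partial_j(y)=\sum_tv_{tj}g'(y_t),\qquad \gamma_j=\sum_tv_{tj}^2|e_t^j-x_t^j|.$$
One of $\xi_j,\eta_j$ vanishes, so Taylor's formula yields
$$|F-F_j|\le|\eta_j||\partial_j(e^j)|+|\xi_j||\partial_j(e^j)-\partial_j(x^j)|+C\xi_j^2\gamma_j+C\eta_j^2w_j.\tag{4.7}$$
In each of the first three terms the two factors are independent. Moreover, $\mathbf E\gamma_j^2\le w_j^2\mathbf E\eta_1^2$ and
$$|\partial_j(e^j)|\le|\partial_j(e)|+C|\varepsilon_j|w_j,$$
$$|\partial_j(e^j)-\partial_j(x^j)|\le|\partial_j(e)-\partial_j(x)|+C|\eta_j|w_j+C|\xi_j|\gamma_j.$$
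Admissibility gives $\sum_j|\partial_j(e)|^2\le\Lambda n$ and $\sum_j|\partial_j(e)-\partial_j(x)|^2\le\Lambda|e-x|^2$. So the expected sum of squares of the first three terms in (4.7) is at most $\Lambda n\mathbf E\eta_1^2(1+\mathbf E\xi_1^4)$. For the last term use $(\sum\eta_j^4w_j^2)^{r/2}\le\sum|\eta_j|^{2r}w_j$. Now (4.1) gives (4.6).

For $a\ge4$ take $r=2$ and note that $\mathbf E\eta_1^4\le MK^{4-a}$. For $a<4$ take $r=a/2$ and truncation level zero, which gives $\|\Phi(e)\|_{a/2}\le\Lambda n^{1/2}+Cn^{2/a}$. Together with (4.5) this proves the lemma. ∎

### 4.4. Normal approximation

Let $\Sigma$ be the covariance of $S$, and let $\mathcal N$ be an independent centered Gaussian element with this covariance.

**Lemma 4.4.** *Uniformly in $z\ge0$ and $b\ge1/\ln n$,*
$$\mathbf P(|S|>z+b/2)\le\mathbf P(|\mathcal N|>z)+O(n^{-c}).$$

*Proof.* We use Chatterjee's method [13]. Let $\xi'$ be an independent copy of $\xi$. For $0\le\vartheta\le1$ let $\tilde\xi_j$ equal $\xi_j$ with probability $\vartheta$ and $\xi_j'$ otherwise, independently over $j$. Let $\Delta_jF$ be the increment of a function $F$ when its $j$-th argument changes from $\xi_j$ to $\xi'_j$. For square integrable $W,F$ with $\mathbf EF=0$,
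$$\mathbf E\langle W,F\rangle=\frac12\int_0^1\sum_j\mathbf E\langle\Delta_jW(\xi),\Delta_jF(\tilde\xi)\rangle\,d\vartheta.\tag{4.8}$$
This is Lemma 2.3 of [13]. It holds for countably many variables because, in terms of Hoeffding components, the $j$-th summand equals $2\sum_{J\ni j}\vartheta^{|J|-1}\mathbf E\langle W_J,F_J\rangle$.

Put $\tilde x=V\tilde\xi$, $\mu_j=\xi_j'-\xi_j$, and
$$A_j(y)=\Phi(y+\mu_jv_j)-\Phi(y),\qquad B_j(y)=\Phi(y+(\xi_j'-\tilde\xi_j)v_j)-\Phi(y+(\xi_j-\tilde\xi_j)v_j),$$
$$\Theta(y,\tilde y)=\sum_jA_j(y)\otimes B_j(\tilde y),\qquad T=\Theta(x,\tilde x)/(2n).$$
By (4.8), $\int_0^1\mathbf ET\,d\vartheta=\Sigma$.

*Step 1: single increments.* Let $m_k=\sup_{|\zeta|\le3K}|\Phi(x+\zeta v_k)-\Phi(x)|$. Then
$$m_k\le CK\Big|\sum_tv_{tk}g'(x_t)\Big|+CK^2w_k.$$
The sum has mean zero. By (4.1) and (4.2) with $h_t=v_{tk}g'$,
$$\|m_k\|_4\le KLw_k^{1/2}.\tag{4.9}$$
The same holds with $\tilde x$ in place of $x$.

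*Step 2: concentration of $T$.* Both $A_j$ and $B_j$ have the form $\sum_t\alpha_{jt}(y_t)$, where
$$\alpha_{jt}^{(l)}(y)=\mu_jv_{tj}g^{(l+1)}(y)+O(K^2v_{tj}^2),\qquad l=0,1,2,$$
uniformly in $y$. Admissibility therefore gives, for both families,
$$\sum_j|A_j(y)|^2\le L^2n,\qquad \sum_j|A_j(y)-A_j(y')|^2\le L^2|y-y'|^2.\tag{4.10}$$
For fixed $\tilde y$ we have $\Theta(y,\tilde y)=\sum_th_t(y_t)$ with $h_t=\sum_j\alpha_{jt}\otimes B_j(\tilde y)$. The first two derivatives of $h_t$ are bounded by
$$\kappa_t=C\Big|\sum_jv_{tj}\mu_jB_j(\tilde y)\Big|+CK^2\sum_jv_{tj}^2|B_j(\tilde y)|,\qquad \sum_t\kappa_t^2\le L^4n.$$
The same applies to the second argument of $\Theta$.

Regard $T$ as a function of the independent triples $(\xi_k,\xi_k',\tilde\xi_k)$. Obtain $T_k,x^k,\tilde x^k$ by setting the $k$-th triple to zero. With $\Theta,A_j,B_j$ unchanged,
$$\begin{aligned}2n(T_k-T)={}&\{\Theta(x^k,\tilde x)-\Theta(x,\tilde x)\}+\{\Theta(x,\tilde x^k)-\Theta(x,\tilde x)\}\\&+\sum_j(A_j(x^k)-A_j(x))\otimes(B_j(\tilde x^k)-B_j(\tilde x))-A_k(x^k)\otimes B_k(\tilde x^k).\end{aligned}$$
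By (4.2), the squared norms of the first two terms sum over $k$ to at most $L^6n$. By (4.10), the third term has norm at most $L^2K^2w_k$. By (4.9), the fourth has $L^2$ norm at most $L^2K^2w_k$. Thus (4.1) gives, uniformly in $\vartheta$,
$$\mathbf E|T-\mathbf ET|_*\le L^3n^{-1/2}.\tag{4.11}$$

*Step 3: interpolation.* Choose a smooth radial function $\varphi:H\to[0,1]$ that vanishes for $|y|\le z+b/4$, equals one for $|y|\ge z+b/2$, and has derivatives of order $k\le3$ bounded by $Cb^{-k}$. Its Hessian is a multiple of the identity plus an operator of rank one. Hence $|\operatorname{tr}(\nabla^2\varphi\,A)|\le Cb^{-2}|A|_*$.

Let $Y_u=u^{1/2}S+(1-u)^{1/2}\mathcal N$. Gaussian integration by parts gives
$$\frac d{du}\mathbf E\varphi(Y_u)=\frac1{2\sqrt u}\mathbf E\langle\nabla\varphi(Y_u),S\rangle-\frac12\mathbf E\operatorname{tr}(\nabla^2\varphi(Y_u)\Sigma).$$
Given $\mathcal N$, apply (4.8) to $W=\nabla\varphi(Y_u)$ and $F=S$, using
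$$\Delta_jW=(u/n)^{1/2}\nabla^2\varphi(Y_u)A_j(x)+O(b^{-3}u|A_j(x)|^2/n).$$
The derivative is then bounded in absolute value by
$$C\sup_\vartheta\Big\{b^{-2}\mathbf E|T-\mathbf ET|_*+b^{-3}n^{-3/2}\sum_j\mathbf E|A_j(x)|^2|B_j(\tilde x)|\Big\}.$$
By (4.9) and (4.11) this is at most $\Lambda K^9n^{-1/2}$. Integrate over $u\in(0,1)$. ∎

### 4.5. Sparsity of the covariances

We have $\Sigma=\sum_{|h|<n}\Sigma_h$ with $\Sigma_h=(1-|h|/n)\,\mathbf Eg(x_0)\otimes g(x_h)$. Put
$$r_h=\sum_j\psi_j\psi_{j+h},\qquad k_h=\sum_j\psi_j^2\psi_{j+h}^2,\qquad d_h^2=r_h^2+k_h.$$
Then $\sum_hk_h=1$. Since $(r_0,\dots,r_{n-1})$ is a row of $VV^T$, also $\sum_{|h|<n}d_h^2\le\Lambda$.

**Lemma 4.5.** *For $4\le a\le6$,*
$$|\Sigma_h|_*\le C(d_h^3+k_h^{a/4}),\tag{4.12}$$
$$|\hat\Sigma-\Sigma|_*=O_P(\Lambda\tau_n^{1/3}+\tau_n^{1-4/a}).\tag{4.13}$$

*Proof.* For $s,s'>0$ write $X=sx_0=\sum y_j\xi_j$ and $Y=s'x_h=\sum z_j\xi_j$. The kernel of $\mathbf Eg(x_0)\otimes g(x_h)$ at $(s,s')$ is $\mathcal Q(X,Y)/(ss')$, where
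$$\mathcal Q(X,Y)=\mathbf E(\sin X-X\,\mathbf E\cos X)(\sin Y-Y\,\mathbf E\cos Y).$$
With $\xi=\xi_1$, put
$$p_j=\mathbf E\cos y_j\xi\ \mathbf E\cos z_j\xi,\qquad a_j=\mathbf E(\sin y_j\xi\,\sin z_j\xi),\qquad c_j=\operatorname{Cov}(\cos y_j\xi,\cos z_j\xi),$$
and consider the entire function $J(\zeta)=\prod_j(p_j+a_j\zeta+c_j\zeta^2)$.

By symmetry $\mathbf E\cos(X\mp Y)=J(\pm1)$. Also
$$\mathbf E(Y\sin X)=\sum_j\mathbf E(z_j\xi\sin y_j\xi)\prod_{i\ne j}\mathbf E\cos y_i\xi,$$
and similarly for $\mathbf E(X\sin Y)$. Expanding $\mathcal Q$ gives the identity
$$\mathcal Q(X,Y)=\Big\{\frac{J(1)-J(-1)}2-J'(0)\Big\}+\sum_j\mathcal Q(y_j\xi,z_j\xi)\prod_{i\ne j}p_i.\tag{4.14}$$

Since $2\le a/2\le3$, we have $|\sin y-y|\le2|y|^{a/2}$ and $1-\mathbf E\cos y\xi\le2|y|^{a/2-1}$. Hence $|\mathcal Q(y_j\xi,z_j\xi)|\le C|y_jz_j|^{a/2}$. The last sum in (4.14) is thus at most $C(ss')^{a/2}k_h^{a/4}$ in absolute value.

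The fourth moment bound gives
$$|a_j|\le|y_jz_j|,\qquad |c_j|\le Cy_j^2z_j^2,\qquad |p_ja_j-y_jz_j\mathbf E\xi^2|\le C|y_jz_j|(y_j^2+z_j^2).$$
Note that $\max_j|y_jz_j|\le ss'k_h^{1/2}$. So, with $D=Css'(1+s^2+s'^2)d_h$,
$$\Big|\sum p_ja_j\Big|\le D,\qquad \sum a_j^2\le D^2,\qquad \sum|c_j|\le D^2.$$
For real $|p|\le1$ and complex $w$ we have $|p+w|\le\exp(p\operatorname{Re}w+|w|^2/2)$. It follows that $|J(\zeta)|\le e^4$ for $|\zeta|\le1/D$, so the $l$-th Taylor coefficient of $J$ is at most $e^4D^l$ in absolute value.

The braces in (4.14) contain only coefficients of order at least three. They are therefore bounded by $CD^3$ if $D\le1/2$. If $D>1/2$, the same bound follows from $|J(\pm1)|\le1$ and $|J'(0)|\le e^4D$. All moments of $\nu$ are finite, so integrating the squared kernel and its diagonal proves (4.12).

We turn to (4.13). Lemma 4.1 and $[\hat e-x]=O_P(n^{-c})$ imply $[\hat g-g(x)]=O_P(n^{-c})$. By the Cauchy–Schwarz inequality, replacing $\hat g_t$ by $g(x_t)$ changes all the $\hat\Sigma_h$ by $O_P(n^{-c})$ simultaneously. After this replacement, Lemma 4.1 bounds the $L^4$ norm of the maximal deviation from $\Sigma_h$ by $(2n)^{1/4}LKn^{-1/2}$. So, with probability tending to one, $\max_h|\hat\Sigma_h-\Sigma_h|_*\le\tau_n/2$.

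On this event a lag retained in (2.2) has $|\Sigma_h|_*>\tau_n/2$, and a discarded lag has $|\Sigma_h|_*\le3\tau_n/2$. Therefore
$$|\hat\Sigma-\Sigma|_*\le\sum_{|h|<n}\min\{2\tau_n,|\Sigma_h|_*\}\le C\tau_n^{1/3}\sum_{|h|<n}d_h^2+C\tau_n^{1-4/a}\sum_hk_h.\qquad∎$$

### 4.6. Proof of the size bounds in Theorems 2.1 and 3.1

It suffices to bound the rejection probability along a subsequence in case (b) of Lemma 4.2. For $a<4$, Lemma 4.3 gives $\hat\omega_n=o_P(b_n)$, so this probability tends to zero.

For $a\ge4$, Lemmas 4.3 and 4.5 give
$$|\hat S_n-S|=o_P(b_n),\qquad |\hat\Sigma-\Sigma|_*=o_P(b_n^2).$$
Let $Z(\cdot)$ be an isonormal process on $H$, independent of the data. For a self-adjoint trace class operator $A$ with eigenvalues $\lambda_k$ and orthonormal eigenvectors $y_k$, put $\mathcal W(A)=\sum\lambda_kZ(y_k)^2$. This variable is linear in $A$, and
$$\mathbf E\mathcal W(A)^2=(\operatorname{tr}A)^2+2\|A\|_{HS}^2\le2|A|_*^2.\tag{4.15}$$
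Hence, given the data, $|\mathcal W(\hat\Sigma)_+^{1/2}-\mathcal W(\Sigma)^{1/2}|$ exceeds $b_n/4$ with probability $o_P(1)$. The variable $\mathcal W(\Sigma)^{1/2}$ is distributed as $|\mathcal N|$.

Fix a small $\epsilon>0$, and let $z_n$ be the $(1-\alpha-\epsilon)$-quantile of $|\mathcal N|$. Then $z_n\le\hat c_n+b_n/4$ with probability tending to one. Outside an event of vanishing probability, rejection thus implies $|S|>z_n+b_n/2$. By Lemma 4.4 its probability is at most $\alpha+\epsilon+o(1)$.

This proves the upper bounds. Equality in Theorem 2.1, $1^0$, follows from part $2^0$ with $\rho=0$ and innovations equal to $\pm1$. ∎

### 4.7. Proof of the power statements in Theorems 2.1 and 3.1

Let $\mathbb A_n$ and Condition (i) hold with $a>2$ and any $\rho_n$. The variance $\sigma_n^2$ of $G_n$ and the spectral density of $u_t$ are bounded away from zero and infinity.

*The event $\mathcal D_n$.* By Bernstein's inequality for derivatives, the maximum modulus of a trigonometric polynomial of degree $n$ is at most twice its maximum over a grid of $Cn$ points. Symmetrization and Hoeffding's inequality then give
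$$\mathbf E\max_\lambda\Big|\sum_{t=1}^n\varepsilon_te^{it\lambda}\Big|\le C(n\ln n)^{1/2}.$$
The same bound holds for $u_t$, whose moving average coefficients are summable. The proof of (4.4) did not use symmetry, so (4.4) holds here too. Hence $\mathbf P(\mathcal D_n)\to1$.

*The statistic.* Let $q\ge p$, extend $\boldsymbol\beta$ by zeros, and put $U_t^-=(u_{t-1},\dots,u_{t-q})^T$. Since $\sum\varepsilon_tU_t^-$ is a martingale, the least squares estimate satisfies $|\hat{\boldsymbol\beta}-\boldsymbol\beta|=O_P(\Lambda n^{-1/2})$. The residual mean square is $\hat\sigma^2=s_n^2+O_P(\Lambda/n)$, and
$$\hat e_t=(s_n/\hat\sigma)e_t^*-(\hat{\boldsymbol\beta}-\boldsymbol\beta)^T(U_t^--\bar U^-)/\hat\sigma.$$
We have $[e^*-\varepsilon/\sigma_n]=O_P(\delta_n)$. Both $\bar U^-$ and $n^{-1}\sum f'(\varepsilon_t/\sigma_n)U_t^-$ are $O_P(\Lambda n^{-1/2})$; for the latter, center $f'$ to obtain a martingale. Taylor's formula gives
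$$\hat S_n=S_n^*+o_P(1).\tag{4.16}$$

*The critical value.* The variables
$$Y_t=f(\varepsilon_t/\sigma_n)-\mathbf Ef(\varepsilon_t/\sigma_n)-(\varepsilon_t/\sigma_n)\,\mathbf Ef'(\varepsilon_t/\sigma_n)$$
are i.i.d. and centered, with bounded moments of order $a$, and $[\hat g-Y]=O_P(n^{-c})$. Truncating them at norm $K$ and recentering changes them by $O_P(n^{-c})$ in the norm $[\cdot]$. For the truncated variables and $h\ne0$, the sum $\sum_tY_t\otimes Y_{t+h}$ is a martingale with $L^4$ norm at most $CK^2n^{1/2}$. Thus $\max_{h\ne0}|\hat\Sigma_h|_*=O_P(n^{-c})$, and (2.2) discards all nonzero lags with probability tending to one. Consequently
$$|\hat\Sigma-\operatorname{Cov}Y_1|_*=o_P(1),\qquad \hat c_n=O_P(1).\tag{4.17}$$

*Theorem 3.1, $2^0$, and Remark 2.2.* Since $f$ is Lipschitz and $P$ is symmetric,
$$n^{-1/2}S_n^*=\rho_n\int f(x/\sigma_n)\,dQ(x)+O_P(\delta_n).$$
The norm of the integral is positive and continuous in $\sigma_n$, so it is bounded away from zero. Both assertions follow from (4.16) and (4.17).

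*Theorem 2.1, $2^0$.* Here $\bar\varepsilon$ and $s_n-\sigma$ are $O_P(n^{-1/2})$. The averages of $g_P'(\varepsilon_t/\sigma)$ and of $\varepsilon_tg_P'(\varepsilon_t/\sigma)$ tend to zero in probability. Since $\sum e_t^*=0$, Taylor's formula gives
$$S_n^*=n^{-1/2}\sum_tg_P(e_t^*)=n^{-1/2}\sum_tg_P(\varepsilon_t/\sigma)+o_P(1).$$
Generate the $\varepsilon_t$ from a sample with d.f. $P$ by replacing each term, with probability $\rho_n$, by a draw from $Q$. By Chebyshev's inequality the replacements contribute $\rho m+o_P(1)$. The central limit theorem in $H$ then gives $S_n^*\xrightarrow{d}\mathcal N_P+\rho m$.

Next, $\Sigma_P\ne0$. Otherwise $\sin(sx)/(sx)$ would be the characteristic function of $P$ for $P$-almost every $x\ne0$. Then $P$ would be both uniform on an interval and concentrated on three points.

So the d.f. of $|\mathcal N_P|$ is continuous and strictly increasing on $(0,\infty)$, and $|\mathcal N_P+\rho m|$ has no atoms. Finally, $|\operatorname{Cov}Y_1-\Sigma_P|_*\to0$, so (4.15) and (4.17) give $\hat c_n\to c_{1-\alpha}$ in probability. ∎

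### 4.8. Proof of Theorem 3.2

Choose $N=N_n\le n^2$ with $N/n\to\infty$. If $a>2$, let this ratio grow so slowly that $\rho_n=o(N^{2/a-1}/\ln N)$.

*Step 1: the innovations.* Let $Z_j$ be standard normal. Let $\zeta_j$ take each of the values $\pm1$ with probability $1/(4N)$, and the value $0$ otherwise. All these variables are independent. Put $\varepsilon_j=Z_j+\varkappa\zeta_j$, where
$$\varkappa=(M^{1/a}-\|Z\|_a)N^{1/a}\ \text{ if }a>2,\qquad \varkappa=N\ \text{ if }a=2.$$
These innovations are symmetric and have variance at least one. They satisfy the moment bound in (1.2), by Minkowski's inequality if $a>2$ and trivially if $a=2$.

*Step 2: a random filter.* Independently draw $\eta_1,\dots,\eta_N$, each from $\Pi$ with probability $\rho_n$ and equal to zero otherwise. Put $B(z)=\sum_k\eta_kz^k$. Bernstein's exponential inequality on a grid of $CN$ points gives
$$\max_{|z|=1}|B(z)|=O_P\big((\rho_nN\ln N)^{1/2}+\ln N\big)=o_P(\varkappa).$$
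Call $\eta$ *good* if this maximum is at most $5\varkappa/13$. For good $\eta$, the Fejér–Riesz theorem provides a real polynomial $D$ of degree at most $N$ with
$$|B/\varkappa|^2+|D|^2=(5/13)^2\quad\text{on }|z|=1.$$
With $\ell=N+2n$, define
$$\Psi(z)=\frac{12}{13}+z^\ell B(z)/\varkappa+z^{2\ell}D(z).$$
By the maximum principle $|\Psi-12/13|\le10/13$ on the closed unit disc, so $\Psi$ has no zeros there. Let $w_t$ be obtained from $\varepsilon_t$ by the filter $\Psi$, and let $u_t$ be obtained from $w_t$ by the filter $1/\beta(z)$.

*Step 3: approximation by finite orders.* Fix a good $\eta$. The function $\beta/\Psi$ is analytic and nonzero on a closed disc of radius greater than one. Its Taylor polynomials of high degree therefore define stable autoregressions with innovations $12\varepsilon_t/13$. They belong to $\mathbb S(a,M)$, and their moving average coefficients converge in $\ell^1$ to those of $u_t$.

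Given the bounded sequence $\zeta$, their samples are Gaussian. The means and covariance matrices converge, and the limiting covariance matrix is nonsingular. So for fixed $n$ the laws of the samples converge in total variation, and
$$\mathbf E(\phi_n(u)\mid\eta)\le\sup_{\mathbb S(a,M)}\mathbf E\phi_n\quad\text{for good }\eta.\tag{4.18}$$

*Step 4: imitation of the alternative.* Let $I=\{-n+1,\dots,n\}$. For $t\in I$ the three terms of $\Psi$ use three disjoint sets of innovations, with at most $2N+6n$ elements in total. Their squared moduli on the circle add up to $(12/13)^2+(5/13)^2=1$. Hence, given $\eta$, the Gaussian part $(\tilde Z_t)_{t\in I}$ of $(w_t)_{t\in I}$ is exactly standard white noise.

There are $N-2n+1$ indices $j$ such that $1\le t-j-\ell\le N$ for all $t\in I$. For such $j$, let $\mathcal E_j$ be the event that $\zeta_j=1$ and all other $\zeta_i$ in the three sets vanish. These events are disjoint, and their union $\mathcal E$ satisfies
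$$\mathbf P(\mathcal E)\ge\frac{N-2n+1}{4N}\Big(1-\frac1{2N}\Big)^{2N+6n}\longrightarrow\frac1{4e}.$$
On $\mathcal E_j$,
$$w_t=\tilde Z_t+\eta_{t-j-\ell},\qquad t\in I.$$
Without the restriction to good $\eta$, the right side would be an i.i.d. sample from $G_n$. The restriction has probability tending to one. So, given $\mathcal E$ and that $\eta$ is good, the law of $(w_t)_{t\in I}$ is within $o(1)$ in total variation of the law of such a sample.

*Step 5: the remote past.* The contribution of $(w_t)_{t\le-n}$ to $u_{1-q},\dots,u_n$ has exponentially small expected norm, also conditionally on $\mathcal E$.

The variables $12Z_t/13$, $t\in I$, coming from the first term of $\Psi$ contribute a Gaussian vector independent of all other contributions. Its covariance matrix has eigenvalues at least $(12/13)^2(1+\sum|\beta_i|)^{-2}$. Adding such a vector turns a small shift into a small change in total variation. Deleting the remote past thus changes the law of the observations by $o(1)$. The same is true under $\mathbb A_n$, since $G_n$ has a standard normal convolution factor.

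By Steps 4 and 5,
$$\mathbf E(\phi_n(u)\mid\mathcal E,\ \eta\text{ good})=\mathbf E_{\mathbb A_n}\phi_n+o(1).$$
Averaging (4.18) over good $\eta$ gives
$$\sup_{\mathbb S(a,M)}\mathbf E\phi_n\ge\mathbf P(\mathcal E)\,\big(\mathbf E_{\mathbb A_n}\phi_n+o(1)\big),$$
which proves (3.2). ∎
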